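# Minimax density estimation for diffusion paths with random drift and the limits of delta sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density, with respect to Wiener measure, of a diffusion with unit diffusion coefficient from $n$ independent paths. Each path has its own unobserved drift, drawn from an arbitrary unknown distribution on a Hölder ball of smoothness $s$ in $D$ variables. The minimax rate in total variation is shown to be exactly $n^{-s/(2s+D)}$, the same as when all paths share one drift. Delta sequences of variable sign attain this rate up to a factor $n^\eta$, for any $\eta>0$. No nonnegative delta sequence converges uniformly faster than $(\log n)^{-s}$.

*Key words and phrases.* Functional data, delta sequences, diffusion process, random effects, minimax rate, metric entropy.

## 1 Introduction

Nonparametric density estimation in finite dimensions is treated in Prakasa Rao (1983) and Tsybakov (2009), and nonparametric methods for samples of curves in Ferraty and Vieu (2006). Dabo-Niang (2004) studied the kernel estimator of a density on an infinite dimensional space. Prakasa Rao (2010) replaced the kernel by a general nonnegative delta sequence, in the spirit of Walter and Blum (1979), and proved uniform consistency on compact sets. The motivating example in both papers is the density of a diffusion with respect to Wiener measure. Rates of convergence for functional data are typically logarithmic, and Lipschitz conditions on the function space do not permit polynomial rates [see Mas (2012) and Adcock, Maier and Parhi (2025) for regression]. We ask how well densities of diffusion type can be estimated, and how much of this accuracy is available to delta sequences.

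Consider independent paths $X_1,\dots,X_n$ in $\mathbb R^d$ with

$$dX_i(t)=\varphi_i(t,X_i(t))\,dt+dW_i(t),\qquad X_i(0)=0,\quad 0\le t\le1 .$$

The drifts $\varphi_i$ are unobserved, independent of the Brownian motions $W_i$, and drawn independently from an unknown distribution. We assume only that this distribution is carried by a Hölder ball of bounded functions of smoothness $s$, depending on $D$ specified variables among $(t,x_1,\dots,x_d)$. A point mass gives an ordinary diffusion. In general the paths are not Markov, and there is no common drift to estimate. The error is measured in $L^1$, so that it does not depend on the dominating measure. We prove the following.

- The minimax rate is exactly $n^{-s/(2s+D)}$, with or without randomness in the drift (Theorem 1).
- For every $\eta>0$, a delta sequence of variable sign attains the rate $n^{-s/(2s+D)+\eta}$ (Theorem 2).
- Every nonnegative delta sequence has maximal risk at least $c(\log n)^{-s}$, even for ordinary diffusions (Theorem 3).
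- If the drift depends on time alone and $s$ is not an integer, every delta sequence misses the minimax rate by a factor larger than any power of $\log n$ (Theorem 4).

The upper bounds also hold for path dependent drifts whose Kolmogorov widths decay polynomially.

Estimation of a common drift from independent paths is studied by Comte and Genon-Catalot (2020), and a scalar random effect in the drift by Comte, Genon-Catalot and Samson (2013). The closest earlier work is that of Delaigle and Meister (2021). They obtained polynomial rates for the Wiener density of a random signal plus Brownian noise, using a series estimator and a different type of condition on the signal. For Gaussian location mixtures in a fixed finite dimension, see Ghosal and van der Vaart (2001) and Saha and Guntuboyina (2020). We know of no earlier exact rate for an arbitrary mixture over an infinite dimensional Hölder class of drifts.

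The main point is that passing to the convex hull of the diffusion densities does not increase the order of their metric entropy. This is not a general property of convex hulls. A subset of a Hilbert space with entropy $\varepsilon^{-1/\nu}$, $\nu>1/2$, can have a convex hull with entropy $\varepsilon^{-2}$ up to logarithms [Carl, Kyrezi and Pajor (1999)], which corresponds to the rate $n^{-1/4}$. We expand the density in a power series on polydiscs, as Cohen and DeVore (2016) do for Kolmogorov widths. We then cover the convex hull of each term in the cheaper of two ways, by counting dimensions or by Maurey's sampling argument [Pisier (1981)]. For Gaussian mixtures the terms are moment tensors, which were used for finite mixtures by Doss, Wu, Yang and Zhou (2023).

## 2 Preliminaries

Let $E$ be the space of continuous functions $x:[0,1]\to\mathbb R^d$ with $x(0)=0$, let $\mu$ be Wiener measure, and let $\|\cdot\|_p$ be the norm of $L^p(\mu)$. A *drift* is a progressively measurable map $b:[0,1]\times E\to\mathbb R^d$ with

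$$\|b\|^2=\sup_{x\in E}\int_0^1|b(t,x)|^2dt<\infty .$$

Drifts at distance zero are identified. By Girsanov's theorem, the solution of $dX=b(t,X)dt+dW$ has the $\mu$-density

$$f_b(x)=\exp\Big\{\int_0^1\langle b,dx\rangle-\frac12\int_0^1\langle b,b\rangle\,dt\Big\}.$$

The same formula, with $\langle\cdot,\cdot\rangle$ bilinear, defines $f_b$ for complex $b=b'+ib''$. We have $|f_b|=f_{b'}\exp(\frac12\int|b''|^2dt)$ and, for every real $p$, $f_{b'}^p=f_{pb'}\exp(\frac12(p^2-p)\int|b'|^2dt)$. Hence

$$\|f_b\|_p\le e^{p\|b\|^2/2}\quad(p\ge1),\qquad \|1/f_b\|_2\le e^{2\|b\|^2}\quad(b\text{ real}).\tag{2.1}$$

The stochastic differential equation for the exponential martingale and Doob's inequality give, for real $b$ with $\|b\|\le1$,

$$\Big\|f_b-1-\int_0^1\langle b,dx\rangle\Big\|_2\le C\|b\|^2.\tag{2.2}$$

Throughout, $c$ and $C$ denote positive constants which do not depend on $n$ or $\varepsilon$.

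We consider classes $\mathcal B$ of real drifts satisfying one of two conditions.

**(D1)** There are constants $\nu,L>0$ and $A\ge1$, and linear spaces $V_j$ of drifts with $\dim V_j\le A2^j$, such that every $b\in\mathcal B$ can be written as

$$b=\sum_{j\ge0}b_j,\qquad b_j\in V_j,\quad \|b_j\|\le L2^{-\nu j}.$$

**(D2)** The class $\mathcal B$ consists of all drifts $b(t,x)=\varphi(t,x(t))$ of the following kind. The function $\varphi:[0,1]\times\mathbb R^d\to\mathbb R^d$ depends only on a fixed set of $D\ge1$ of its $d+1$ variables. Its partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$. Those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Here $s,L>0$, and we put $\nu=s/D$.

Condition (D1) holds for every bounded class whose Kolmogorov $m$-widths are $O(m^{-\nu})$, by taking differences of successive approximations. In (D2) the drifts need not be periodic or compactly supported.

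Let $\mathcal C$ be the convex hull of $\{f_b:b\in\mathcal B\}$ and let $\mathcal M$ be its closure in $L^1(\mu)$. Then $\mathcal M$ contains every mixture $\int f_b\,\pi(db)$, which is the density of a path whose drift has the law $\pi$. By (2.1), convexity and Fatou's lemma, $\|f\|_p$ for each finite $p$ and $\|1/f\|_2$ are bounded on $\mathcal M$. In particular $\mathcal C$ is dense in $\mathcal M$ in each such $L^p(\mu)$, and the Kullback–Leibler divergence satisfies

$$K(f,g)\le\int\frac{(f-g)^2}{g}\,d\mu\le C\|f-g\|_4^2,\qquad f,g\in\mathcal M.\tag{2.3}$$

**Definition.** A sequence of measurable functions $\delta_n:E\times E\to\mathbb R$ is a *delta sequence* if $\int\delta_n(x,y)\mu(dy)=1$ for almost all $x$, and $\int\delta_n(\cdot,y)g(y)\mu(dy)\to g$ in $L^1(\mu)$ for every $g\in L^2(\mu)$. The corresponding estimator is

$$f_n(x)=\frac1n\sum_{i=1}^n\delta_n(x,X_i).\tag{2.4}$$

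We impose no sign condition. The lower bounds below apply to every estimator of the form (2.4), whatever the measurable function $\delta_n$.

Write $H_p(\varepsilon,\mathcal F)$ for the logarithm of the least number of closed $\varepsilon$-balls of $L^p(\mu)$ covering $\mathcal F$.

**Lemma 1.** *Suppose that (D1) holds. Then, for every $\varepsilon>0$:*

*(i) $H_8(\varepsilon,\mathcal C)\le e^{CA}\varepsilon^{-1/\nu}$;*

*(ii) for each $r>1/\nu$, some subspace of $L^8(\mu)$ of dimension at most $e^{CA}\varepsilon^{-r}$ comes within distance $\varepsilon$ of every element of $\mathcal C$.*

*The constant $C$ depends only on $\nu$, $L$ and, in (ii), $r$.*

**Proof.** No constant in this proof depends on $A$. Let $0<\gamma<\nu$ and $M\ge2$, to be chosen later. Put $N_j=\lfloor A2^j\rfloor$ and $\rho_j=M2^{(\nu-\gamma)j}$. For a finitely supported multi-index $\beta=(\beta_0,\beta_1,\dots)$, define

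$$w_\beta=\prod_j\rho_j^{-\beta_j},\qquad m_\beta=\prod_j\binom{N_j+\beta_j-1}{\beta_j}.$$

Note that $\sum_\beta w_\beta^t=\prod_j(1-\rho_j^{-t})^{-1}<\infty$ for every $t>0$. With $z_j=2^{-1-(1+\gamma)j}$,

$$\sum_\beta m_\beta\prod_jz_j^{\beta_j}=\prod_j(1-z_j)^{-N_j}\le e^{CA},$$

so that $m_\beta\le e^{CA}\prod_jz_j^{-\beta_j}$. Suppose that $0<\theta\le1$ and $\theta<\nu q$. Choose $\gamma$ so small that $\kappa=q(\nu-\gamma)-\theta(1+\gamma)>0$, and $M$ so large that $M^q\ge4$. Then

$$m_\beta^\theta w_\beta^q\le e^{CA}v_\beta,\qquad\text{where } v_\beta=\prod_j2^{-(1+\kappa j)\beta_j},\tag{2.5}$$

and $\sum_\beta v_\beta^t<\infty$ for every $t>0$.

*The expansion.* Fix bases of the spaces $V_j$ and versions of the stochastic integrals of the basis elements. For each $x$, the quantity $f_{\zeta_0b_0+\dots+\zeta_lb_l}(x)$ is then an entire function of $\zeta\in\mathbb C^{l+1}$. For $\beta$ supported in $\{0,\dots,l\}$, let $g_{l,\beta}(b)$ be its Taylor coefficient at the monomial $\zeta_l\zeta^\beta$. As $(l,\beta)$ varies, every nonconstant monomial occurs exactly once.

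Apply Cauchy's formula on the torus $|\zeta_j|=\rho_j$ for $j<l$, $|\zeta_l|=M2^{\nu l}$. Suppose that the $b_j$ lie in the complexifications of the $V_j$ and that $\|b_j\|\le3L2^{-\nu j}$. Then $\|\sum_j\zeta_jb_j\|\le C$ on this torus. Since $M2^{\nu l}\ge\rho_l$, Minkowski's inequality and (2.1) give

$$\|g_{l,\beta}(b)\|_8\le a_{l,\beta}:=C_02^{-\nu l}w_\beta .\tag{2.6}$$

These bounds are summable, and $f_{b_0+\dots+b_l}\to f_b$ in probability. Therefore $f_b=1+\sum_{l,\beta}g_{l,\beta}(b)$ in $L^8(\mu)$ for $b\in\mathcal B$. Let $G_{l,\beta}$ be the set of values of $g_{l,\beta}(b)$ for real $b_j\in V_j$ with $\|b_j\|\le L2^{-\nu j}$. We obtain

$$\mathcal C\subset1+\sum_{l,\beta}\operatorname{conv}G_{l,\beta}.\tag{2.7}$$

*Two coverings of one term.* Write $a=a_{l,\beta}$ and let $0<u<1$. The function $g_{l,\beta}$ is a polynomial in the coordinates of $b_0,\dots,b_l$, with coefficients in $L^8(\mu)$ and at most $N_lm_\beta$ monomials. Thus $G_{l,\beta}$ lies in a ball of radius $a$ in a space of dimension at most $A2^lm_\beta$, and

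$$H_8(ua,\operatorname{conv}G_{l,\beta})\le A2^lm_\beta\log(3/u).\tag{2.8}$$

For the second covering, let $b,b'$ be as in the definition of $G_{l,\beta}$, with $\|b_j-b_j'\|\le uL2^{-\nu j}$ for $j\le l$. By (2.6), the polynomial $\lambda\mapsto g_{l,\beta}(b+\lambda(b'-b)/u)$ has norm at most $a$ on the disc $|\lambda|\le2$. Schwarz's lemma gives $\|g_{l,\beta}(b)-g_{l,\beta}(b')\|_8\le ua$. Since $\sum_{j\le l}N_j\le2A2^l$, it follows that $G_{l,\beta}$ contains a $(ua/2)$-net with at most $(6/u)^{2A2^l}$ points.

A convex combination of the net points is the expectation of a random net point. By symmetrization and Khintchine's inequality, the average of $k$ independent copies differs from this expectation by at most $2\sqrt7\,a/\sqrt k$ in expected $L^8$ norm. With $k=\lceil144u^{-2}\rceil$, the averages of $k$ net points therefore form a $ua$-net of the convex hull. Hence

$$H_8(ua,\operatorname{conv}G_{l,\beta})\le CA2^lu^{-2}\log(6/u).\tag{2.9}$$

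*Proof of (i).* Choose $q$ and $\theta$ with

$$\frac2{2\nu+1}<q<\min\Big(2,\frac1\nu\Big),\qquad 1-\frac q2<\theta<\nu q .$$

Then $0<\theta<1$ and $2(1-\theta)<q$, so that

$$\min(m_\beta,u^{-2})\log(6/u)\le Cm_\beta^\theta u^{-q}.$$

For $u\ge1$ a single ball suffices. Combining (2.5), (2.8) and (2.9), we get, for every $t>0$,

$$H_8(t,\operatorname{conv}G_{l,\beta})\le e^{CA}\,2^{(1-\nu q)l}\,v_\beta\,t^{-q}.\tag{2.10}$$

Let $l_0\ge-1$ be the least integer with $\sum_{l>l_0}\sum_\beta a_{l,\beta}\le\varepsilon/2$. If $l_0=-1$, one ball covers $\mathcal C$. Otherwise $2^{\nu l_0}\le C/\varepsilon$. Discard the terms with $l>l_0$ in (2.7), and cover each remaining term with the radius

$$t_{l,\beta}=c\,\varepsilon\,2^{-(1-\nu q)(l_0-l)/(2q)}\,v_\beta^{1/(2q)},$$

where $c$ is so small that these radii sum to at most $\varepsilon/2$. The sum of the bounds (2.10) is at most

$$e^{CA}\varepsilon^{-q}2^{(1-\nu q)l_0}\sum_{l\le l_0}2^{-(1-\nu q)(l_0-l)/2}\sum_\beta v_\beta^{1/2}\le e^{C'A}\varepsilon^{-1/\nu}.$$

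In particular, all but finitely many of the coverings consist of one ball. Adding their centres proves (i).

*Proof of (ii).* Use (2.5) with $\theta=1$ and $1/\nu<q<r$. Then

$$\sum_{l,\beta}A2^lm_\beta\,a_{l,\beta}^q\le e^{CA}.$$

The sets $G_{l,\beta}$ with $a_{l,\beta}\ge\tau$ therefore span a space of dimension at most $e^{CA}\tau^{-q}$. The other terms of (2.7) have total norm at most

$$\tau^{q/r}\sum_{l,\beta}a_{l,\beta}^{1-q/r}\le C\tau^{q/r}.$$

Choose $\tau$ to make this bound equal to $\varepsilon$, and adjoin the constant function. If $\varepsilon\ge\sup_{\mathcal C}\|f\|_8$, use the zero subspace instead. ∎

The explicit dependence on $A$ allows us to treat drifts on the whole of $\mathbb R^d$.

**Lemma 2.** *Suppose that (D1) or (D2) holds. Then $H_4(\varepsilon,\mathcal M)\le C\varepsilon^{-1/\nu}$. For each $r>1/\nu$, some subspace of dimension at most $C_r\varepsilon^{-r}$ comes within $L^4$ distance $\varepsilon$ of every element of $\mathcal M$.*

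**Proof.** It is enough to consider $\mathcal C$, and only (D2) needs an argument. Let $\sigma_0=0$, and let $\sigma_i$ be the first time after $\sigma_{i-1}$ at which $x$ is at $\ell^\infty$ distance one from $x(\sigma_{i-1})$. Record the coordinatewise integer parts of $x(\sigma_i)$ for $0<\sigma_i\le1$. This gives a word $z$ of some length $|z|$. The corresponding events $E_z$ partition $E$, and at most $3^{dm}$ words have length $m$.

By the strong Markov property, the probability of a length at least $m$ is at most $e^\lambda(\mathbb Ee^{-\lambda\sigma_1})^m$ for every $\lambda>0$. Since $\mathbb Ee^{-\lambda\sigma_1}\to0$ as $\lambda\to\infty$,

$$\sum_ze^{C|z|}\mu(E_z)^t<\infty\qquad\text{for all }C,t>0.\tag{2.11}$$

On $E_z$, the $D$ relevant coordinates of $(t,x(t))$ stay in a fixed union $U_z$ of at most $3^d(|z|+1)$ unit cubes. By the local property of stochastic integrals, replacing $\varphi$ by $\varphi1_{U_z}$ does not change $f_b$ on $E_z$, almost surely.

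Approximate $\varphi1_{U_z}$ by its Taylor polynomials of order $\lceil s\rceil-1$ on the dyadic subcubes of side $2^{-i}$. The uniform error is at most $C2^{-si}$, and the approximating space has dimension at most $C(|z|+1)2^{Di}$. Assign the difference of the $i$th and the preceding approximation to the index $j=Di$. This shows that the restricted drifts satisfy (D1) with $\nu=s/D$, with $A=C(|z|+1)$, and with a constant $L$ independent of $z$.

For each $z$ with $\mu(E_z)>0$, apply Lemma 1 with the accuracy $\varepsilon_z=\varepsilon\mu(E_z)^{-1/16}$, and use the resulting approximation on $E_z$. By Hölder's inequality and (2.11), the total $L^4$ error is at most

$$\sum_z\mu(E_z)^{1/8}\varepsilon_z\le C\varepsilon .$$

The total entropy is at most

$$\varepsilon^{-1/\nu}\sum_ze^{C(|z|+1)}\mu(E_z)^{1/(16\nu)}\le C\varepsilon^{-1/\nu}.$$

The dimensions are summed in the same way. ∎

The densities in $\mathcal M$ need not be bounded, so an ordinary projection kernel may have a large variance. The next lemma avoids this by a change of density of the type introduced by Lewis (1978). The iteration is modelled on that of Cohen and Peng (2015).

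**Lemma 3.** *Let $V\subset L^2(\mu)$ have dimension $N\ge1$. There is a kernel $\delta$, with integral operator $T$, such that*

$$\|Tg-g\|_1\le\sqrt3\operatorname{dist}_2(g,V),\qquad g\in L^2(\mu).$$

*The corresponding estimator (2.4) satisfies $\mathbb E_f\|f_n-Tf\|_1\le\sqrt{3N/n}$ for every density $f\in L^2(\mu)$.*

**Proof.** Let $\Phi(x)$ be the column vector of a basis of $V$. For a finite function $w\ge1$, put

$$\Gamma_w=\int\Phi\Phi^\top w^{-1}d\mu,\qquad Q_w=\Phi^\top\Gamma_w^{-1}\Phi .$$

Then $\int Q_ww^{-1}d\mu=N$, and $Q_w$ increases with $w$. Starting from $w_0=1$, define $w_{i+1}=1+(Q_{w_i}/N)^{1/2}$. This sequence is increasing. The Cauchy–Schwarz inequality gives $\int w_{i+1}d\mu\le1+(\int w_i\,d\mu)^{1/2}$, so all the integrals are at most 3. The limit $w$ therefore satisfies

$$w\ge1,\qquad\int w\,d\mu\le3,\qquad Q_w\le Nw^2 .$$

Let $\delta(x,y)=\Phi(x)^\top\Gamma_w^{-1}\Phi(y)/w(y)$. Then $T$ is the orthogonal projection onto $V$ in $L^2(w^{-1}\mu)$. The variance of $f_n$ in that space is at most

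$$n^{-1}\mathbb E_f\big[Q_w(X_1)/w(X_1)^2\big]\le N/n .$$

Both claims now follow from $\|g\|_1\le\sqrt3\,\|g\|_{L^2(w^{-1}\mu)}\le\sqrt3\,\|g\|_2$. ∎

## 3 Main results

We first determine the minimax rate. The estimator in part (a) is the progressive mixture rule of Yang and Barron (1999).

**Theorem 1.** *(a) Under (D1) or (D2), there are estimators $\hat f_n$ with values in $\mathcal M$ such that*

$$\sup_{f\in\mathcal M}\mathbb E_fK(f,\hat f_n)\le Cn^{-2\nu/(2\nu+1)},\qquad\sup_{f\in\mathcal M}\mathbb E_f\|\hat f_n-f\|_1\le Cn^{-\nu/(2\nu+1)} .$$

*(b) Under (D2), for all large $n$, every estimator $\hat f_n$ satisfies*

$$\sup_{b\in\mathcal B}\mathbb E_{f_b}\|\hat f_n-f_b\|_1\ge cn^{-s/(2s+D)} .$$

*Thus, under (D2), the minimax $L^1$ risks over $\mathcal M$ and over $\{f_b:b\in\mathcal B\}$ are both of exact order $n^{-s/(2s+D)}$.*

**Proof.** (a) By Lemma 2 and (2.3), there is a finite set $\mathcal N\subset\mathcal M$ with $\log|\mathcal N|\le C\varepsilon^{-1/\nu}$ and $\min_{g\in\mathcal N}K(f,g)\le C\varepsilon^2$ for all $f\in\mathcal M$. Let $p_i$ be the posterior mean density given $X_1,\dots,X_i$, under the uniform prior on $\mathcal N$. Put $\hat f_n=(n+1)^{-1}\sum_{i=0}^np_i$. Convexity and the chain rule give

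$$\mathbb E_fK(f,\hat f_n)\le\frac1{n+1}K\Big(f^{\otimes(n+1)},\frac1{|\mathcal N|}\sum_{g\in\mathcal N}g^{\otimes(n+1)}\Big)\le\frac{\log|\mathcal N|}{n+1}+C\varepsilon^2 .$$

Take $\varepsilon=n^{-\nu/(2\nu+1)}$. The $L^1$ bound follows from Pinsker's inequality.

(b) Let $m=\lceil n^{1/(2s+D)}\rceil$. Divide the cube $[1/2,1]^D$ in the relevant variables into $k=m^D$ equal cubes. On these place rescaled copies $\psi_j$ of a nonzero smooth bump function with values in $[0,1]$. For $\omega\in\{0,1\}^k$, put

$$b_\omega=a\sum_j\omega_j\psi_je_1,\qquad a=c_0m^{-s},$$

where $e_1$ is the first coordinate vector. These drifts belong to $\mathcal B$ if $c_0$ is small.

The Varshamov–Gilbert lemma provides $0$ and at least $2^{k/8}$ further vectors $\omega$, with pairwise Hamming distances at least $k/8$. For two of them, let $Z=\int\langle b_\omega-b_{\omega'},dx\rangle$. The Brownian densities are bounded below on bounded sets for $1/2\le t\le1$, so $\|Z\|_2\ge ca$. The quadratic variation is at most $a^2$, so $\|Z\|_4\le Ca$. Hölder's inequality gives $\|Z\|_1\ge\|Z\|_2^3/\|Z\|_4^2\ge ca$. By (2.2),

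$$\|f_{b_\omega}-f_{b_{\omega'}}\|_1\ge ca-Ca^2 .$$

On the other hand, $nK(f_{b_\omega},1)\le na^2/2\le c_0^2k/2$. For small $c_0$ this is at most $1/16$ of the logarithm of the number of alternatives. Under this condition every estimator errs by at least half the minimal separation, with probability bounded below, at one of the hypotheses [Tsybakov (2009), Theorem 2.5]. This proves (b). ∎

**Theorem 2.** *Under (D1) or (D2), for every $\eta>0$ there is a delta sequence such that*

$$\sup_{f\in\mathcal M}\mathbb E_f\|f_n-f\|_1\le C_\eta\, n^{-\nu/(2\nu+1)+\eta}.$$

**Proof.** Take the subspace of Lemma 2 with $\varepsilon=n^{-1/(2+r)}$. Adjoin the first $1+\lceil\log n\rceil$ elements of a fixed orthonormal basis of $L^2(\mu)$ which begins with the constant 1. The kernels of Lemma 3 then form a delta sequence. Their risk is at most

$$C\big(\varepsilon+(\varepsilon^{-r}/n)^{1/2}\big)\le C'n^{-1/(2+r)} .$$

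Choose $r$ close enough to $1/\nu$. ∎

The two lower bounds for delta sequences use the same test function. For $N\ge1$, $v=N^{-1/2}$ and $p\in[-1,1]^N$, let

$$S_N(p)=\operatorname{Im}\prod_{j=1}^N(\cos v+ip_j\sin v).$$

This function is odd and is affine in each variable. It equals $\sin(v\sum_jp_j)$ on $\{-1,1\}^N$. The modulus of the product lies between $\cos^Nv\ge1/2$ and $1$, and its argument is $\sum_j\arctan(p_j\tan v)$. Hence

$$|S_N(p)|\le\min\Big\{1,\Big|\sum_j\arctan(p_j\tan v)\Big|\Big\}.\tag{3.1}$$

For $0\le t\le1$ we have $tv\le\arctan(t\tan v)\le\pi tv/2$. This gives two facts about independent random variables $p_j$ with values in $[-1,1]$.

**(S1)** If the $p_j$ are symmetric, then $S_N(p)$ is symmetric and $\mathbb ES_N(p)^2\le3\max_j\mathbb Ep_j^2$.

**(S2)** If the $p_j$ have nonnegative means and $m=v\sum_j\mathbb Ep_j\le1$, then $\mathbb ES_N(p)=S_N(\mathbb Ep)$ lies in $[m/4,2m]$.

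**Theorem 3.** *Suppose that (D2) holds. For all large $n$ and every measurable $\delta_n\ge0$, the estimator (2.4) satisfies*

$$\sup_{b\in\mathcal B}\mathbb E_{f_b}\|f_n-f_b\|_1\ge c(\log n)^{-s},$$

*where $c>0$ depends only on $\mathcal B$.*

**Proof.** Call the supremum $R$. We may assume $R\le1$. Let $T$ and $T'$ be the integral operators with kernels $\delta_n$ and $\delta'=\delta_n1\{\delta_n\le n^2\}$, and let $f_n'$ be the estimator based on $\delta'$. For $f=f_b$ with $b\in\mathcal B$, Jensen's inequality gives $\|Tf-f\|_1\le R$, so $\|Tf\|_1\le2$. Since $0\le f_n'\le f_n$,

$$|f_n'(x)-f(x)|\le|f_n(x)-f(x)|+f(x)\,1\{\max_i\delta_n(x,X_i)>n^2\}.$$

The last event has probability at most $\min\{1,Tf(x)/n\}$. Taking expectations and applying the Cauchy–Schwarz inequality, we get

$$\|T'f-f\|_1\le R+Cn^{-1/2}.\tag{3.2}$$

Let $\chi(t,x)$ be one of the coordinates of $(t,x(t))$ on which the drifts may depend. Take a nonzero smooth function $\psi$ with values in $[0,1]$ and support in $(0,1)$. For $1\le j\le k$, where $k$ is large, put

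$$\psi_j=\psi(k\chi-j+1),\qquad\xi_j(x)=\int_0^1\psi_j\,dx_1 .$$

Then $\|\xi_j\|_2^2\ge c/k$ and $\|\xi_j\|_4^4\le C/k^2$. This is immediate if $\chi=t$. If $\chi$ is a space coordinate, the first bound follows as in Theorem 1(b). The second follows from Burkholder's inequality and

$$\int\Big(\int_0^1\psi_j^2\,dt\Big)^2d\mu\le\frac C{k^2}\iint_{0<t<t'<1}\frac{dt\,dt'}{\sqrt{t(t'-t)}} .$$

Consequently $\|\xi_j\|_1\ge ck^{-1/2}$.

Let $\omega$ be uniform on $\{-1,1\}^k$. Let $f_\omega$ be the density for the drift $a\sum_j\omega_j\psi_je_1$, where $a=c_0k^{-s}$. This drift belongs to $\mathcal B$ for small $c_0$. Put $v=k^{-1/2}$, let $\sigma_j(x)\in\{-1,1\}$ be the sign of $\xi_j(x)$, and define

$$u(x,\omega)=\sin\Big(v\sum_j\sigma_j(x)\omega_j\Big),\qquad\Psi(x,y)=\mathbb E_\omega[u(x,\omega)f_\omega(y)].$$

We have $\mathbb E_\omega u=0$ and $\mathbb E_\omega[u\,\omega_j]=\sigma_j\sin v\cos^{k-1}v$. By (2.2), for large $k$,

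$$\int\Psi(x,x)\,\mu(dx)\ge\frac{av}4\sum_j\|\xi_j\|_1-Ca^2\ge c_1a.\tag{3.3}$$

We next show that $\Psi(x,y)$ is much smaller than this for nearly all $y$. The $\psi_j$ have disjoint supports, so $f_\omega(y)$ is proportional, as a function of $\omega$, to $\prod_je^{a\omega_j\xi_j(y)}$. With $\bar f=\mathbb E_\omega f_\omega$, this gives

$$\Psi(x,y)=\bar f(y)\,S_k\big((\sigma_j(x)\tanh a\xi_j(y))_j\big).$$

By (3.1), $|\Psi|\le\bar f\min(1,|\Theta|)$, where

$$\Theta(x,y)=\sum_j\sigma_j(x)F(\xi_j(y)),\qquad F(t)=\arctan(\tan v\,\tanh at).$$

Here $|F'|\le2av$ and $|F''|\le Ca^2v$. Fix $x$ and apply Itô's formula in $y$. It expresses $\Theta$ as the terminal value of a martingale with quadratic variation at most $4a^2v^2$, plus a term bounded by $Ca^2v$. For $\gamma=c_1/4$ and large $k$, the exponential martingale inequality yields

$$\mu\{y:|\Theta(x,y)|>\gamma a\}\le2e^{-\gamma^2k/32}.$$

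Take $k=\lceil192\gamma^{-2}\log n\rceil$. Using $0\le\delta'\le n^2$, $\|T'\bar f\|_1\le2$ and the Cauchy–Schwarz inequality, we obtain

$$\iint\delta'(x,y)\Psi(x,y)\,\mu(dy)\mu(dx)\le2\gamma a+Cn^2e^{-\gamma^2k/64}\le\frac{c_1a}2+\frac Cn.\tag{3.4}$$

The difference of the left sides of (3.3) and (3.4) is

$$\mathbb E_\omega\int u\,(f_\omega-T'f_\omega)\,d\mu,$$

which is at most $R+Cn^{-1/2}$ by (3.2). Hence $R\ge c_1a/2-Cn^{-1/2}$, and $a$ is of order $(\log n)^{-s}$. ∎

The last theorem shows that, in general, the factor $n^\eta$ in Theorem 2 cannot be replaced by a power of $\log n$.

**Theorem 4.** *Suppose that (D2) holds, that the drifts depend on $t$ alone, and that $s$ is not an integer. For all large $n$ and every real measurable $\delta_n$, the estimator (2.4) satisfies*

$$\sup_{f\in\mathcal M}\mathbb E_f\|f_n-f\|_1\ge n^{-s/(2s+1)}\exp\{c(\log n)^{1/3}\},$$

*where $c>0$ depends only on $\mathcal B$.*

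**Proof.** Call the supremum $R$, assume it finite, and let $T$ be the operator with kernel $\delta_n$. We begin with a general inequality. Let $\omega$ be a random index with finitely many values, and let $f_\omega\in\mathcal M$. Given $\omega$, let $Y$ have the density $f_\omega$. For a measurable function $u$ with $|u|\le1$, put $h(x,y)=\mathbb E[u(x,\omega)\mid Y=y]$. We claim that

$$\mathbb Eh(x,Y)=0\ \text{ and }\ \mathbb Eh(x,Y)^2\le\frac1n\ \text{ for all }x\quad\Longrightarrow\quad\mathbb Eh(Y,Y)\le13R.\tag{3.5}$$

To see this, draw the sample from the law of $Y$, whose density lies in $\mathcal M$. Put $e(x)=\mathbb E|f_n(x)-\mathbb Ef_n(x)|$, so that $\int e\,d\mu\le2R$. Fix $x$. Let $Z_i$ be the centred variables $\delta_n(x,X_i)$, let $g_i=\arcsin h(x,X_i)$, and let $\epsilon_i$ be independent random signs. By symmetrization,

$$2e(x)\ge\Big|\mathbb E\Big[\frac1n\sum_i\epsilon_iZ_i\,\sin\Big(\sum_j\epsilon_jg_j\Big)\Big]\Big|=\big|\mathbb E[Z_1h(x,X_1)]\big|\,(\mathbb E\cos g_1)^{n-1}.$$

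Since $\mathbb E\cos g_1\ge1-1/n$, it follows that

$$\big|\mathbb E_\omega[u(x,\omega)Tf_\omega(x)]\big|=\big|\mathbb E[\delta_n(x,Y)h(x,Y)]\big|\le6e(x).$$

Finally, $\mathbb Eh(Y,Y)=\int\mathbb E_\om[u(x,\omega)f_\omega(x)]\,\mu(dx)$ and $\|Tf_\omega-f_\omega\|_1\le R$. This proves (3.5).

We now construct $f_\omega$ and $u$. For a small constant $c_2$, let

$$k=\lfloor c_2(\log n)^{1/3}\rfloor,\qquad J=\Big\lceil\frac{\log_2n}{(2s+1)k}\Big\rceil,$$

and divide $[0,1]$ into $k$ equal intervals. Take a compactly supported orthonormal wavelet system $\{\psi_\lambda\}$ of class $C^{\lceil s\rceil}$. For $J/4\le l\le3J/4$, let $\Lambda_{i,l}$ index the wavelets of level $l$ supported in the $i$th interval. Then $|\Lambda_{i,l}|\asymp2^l/k$.

For $\lambda$ of level $l$ put $\theta_\lambda=c_02^{-l(s+1/2)}$. Let the $\omega_\lambda$ be independent random signs, and let $f_\omega$ be the density for the drift $\sum_\lambda\theta_\lambda\omega_\lambda\psi_\lambda(t)e_1$. For noninteger $s$, a wavelet series with these coefficient bounds has Hölder norm at most $Cc_0$ [Daubechies (1992), Section 9.2]. The drift therefore belongs to $\mathcal B$ for a small $c_0\le1/4$.

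The variables $\xi_\lambda(Y)=\int\psi_\lambda\,dY_1$ are independent, with the laws of $\theta_\lambda\omega_\lambda+N(0,1)$. Given $Y=y$, the $\omega_\lambda$ are independent with means $m_\lambda(y)=\tanh(\theta_\lambda\xi_\lambda(y))$. In particular,

$$\mathbb Em_\lambda(Y)^2\le2\theta_\lambda^2,\qquad\mathbb E|m_\lambda(Y)|\asymp\theta_\lambda .$$

Let $\sigma_\lambda(x)\in\{-1,1\}$ be the sign of $\xi_\lambda(x)$, and let $N\asymp J$ be the number of integers in $[J/4,J/2)$. Define

$$u_{i,l}=S_{|\Lambda_{i,l}|}\big((\sigma_\lambda(x)\omega_\lambda)_{\lambda\in\Lambda_{i,l}}\big),\qquad u(x,\omega)=\prod_{i=1}^kS_N\big((u_{i,l}\,u_{i,J-l})_{J/4\le l<J/2}\big).$$

Each $\omega_\lambda$ occurs at most once in this expression, so $u$ is affine in each of them. Hence $h(x,y)=u(x,m(y))$.

For fixed $x$, two applications of (S1) give $\mathbb Eh(x,Y)=0$ and

$$\mathbb Eh(x,Y)^2\le\big(108\,c_0^4\,2^{-(2s+1)J}\big)^k\le1/n .$$

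In $h(Y,Y)$ the innermost arguments are the $|m_\lambda(Y)|$. By (S2), the mean of $u_{i,l}$ is then of order $k^{-1/2}2^{-sl}$. A second application of (S2) gives

$$\mathbb Eh(Y,Y)\ge\big(c\sqrt J\,k^{-1}2^{-sJ}\big)^k\ge\big(c'\sqrt J/k\big)^k\,n^{-s/(2s+1)},$$

where $c'$ does not depend on $c_2$. Since $\sqrt J/k\ge c''c_2^{-3/2}$, a small choice of $c_2$ makes $c'\sqrt J/k\ge2$. The theorem follows from (3.5). ∎

**Remarks 1.** Theorem 3 covers all the delta sequences of Prakasa Rao (2010) when the dominating measure is Wiener measure. These include histograms and nonnegative kernels based on any norm or semi-metric, with any bandwidth fixed in advance. Together with Theorem 2, it shows that for diffusions the logarithmic rate of these methods is caused by the sign condition on the kernel.

**Remarks 2.** For a drift depending on time alone, $\|b\|$ is the norm of $L^2[0,1]$. A Sobolev ellipsoid $\sum_jj^{2s}\theta_j^2\le L^2$ thus satisfies (D1) with $\nu=s$. By Theorem 1, an infinite dimensional Gaussian location mixture, with an arbitrary mixing distribution on this ellipsoid, can be estimated with Kullback–Leibler risk $O(n^{-2s/(2s+1)})$. This is the classical rate for a single unknown mean. Condition (D1) also holds, with $\nu=s$, for the delay drifts

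$$b(t,x)=\int_0^t\kappa(r)\,g(x(t-r))\,dr,$$

where $g$ is a fixed bounded measurable function and $\kappa$ ranges over such an ellipsoid.

**Remarks 3.** Suppose that each path is seen only through a known Markov kernel, for instance at finitely many fixed or independent random times, with or without noise. Such a kernel does not increase Kullback–Leibler divergence. The proof of Theorem 1(a) therefore gives the same bound for estimating the law of the observed data. In particular, the joint law of $(X(t_1),\dots,X(t_m))$ can be estimated at the rate $n^{-\nu/(2\nu+1)}$ in total variation, with a constant independent of $m$ and of the sampling times.

**Remarks 4.** Our results concern the law of the paths, and we do not estimate the mixing distribution itself. The estimators use the class $\mathcal B$, and we make no claim about their computational cost. We also do not claim that the exponent $s$ in Theorem 3 or the exponent $1/3$ in Theorem 4 is best possible.
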